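# A Sharp Threshold for Constant-Staleness Federated Learning Over a TDMA Channel When Only the Global Loss Is Assumed Smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Song and Hong reduce the staleness of asynchronous federated learning (FL) over a time-division multiple access (TDMA) channel by making devices wait before they download the global model. We determine how far this idea can go when the waiting times may be random and adaptive. We keep their update rule: a constant step size, $S$ of $N$ devices in every round, one task per device, and constant staleness $d\ge1$. We also keep their assumptions, which bound the noise, the heterogeneity and the curvature of the global loss, but not the curvature of the local losses. With heterogeneous data, the worst-case mean squared gradient norm can be driven to zero if and only if $N/S\ge (d+1)^{d+1}/d^d$. For large $d$, at most about a $1/e$ fraction of the devices can therefore be working. When the condition holds, an explicit randomized scheduler attains a rate that is independent of the number of TDMA groups. This rate is optimal for the update rule when the multiplicative noise is at most of the order of the batch size. When the condition fails, every schedule has an error floor, which we bound explicitly.

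## I. Introduction

In federated learning (FL) over a TDMA channel, a device needs several rounds to compute a local update. The channel stays busy only if other devices transmit in the meantime, so updates are outdated when they arrive. Song and Hong [1] study this system with $G=N/S$ groups served in cyclic order, and state a rate of $\mathcal O(G^2/\sqrt K)$ after $K$ rounds. They also propose intentional delay FL (IDFL), in which a device postpones its download until the staleness equals the computation time.

A fixed intentional delay preserves the cyclic order. A variable one lets the server reorder the devices at no cost in staleness or channel time. We ask what the best such rule achieves under the assumptions of [1], in which only the global loss has to be smooth.

The obstacle is that a busy device cannot be selected again. The analysis of FedBuff [2] treats arrivals as uniformly random, an assumption that [3] calls unrealistic. Uniformity is restored in [4], [5] by letting tasks queue at busy devices. This gives up control of the staleness, and the bound of [4] uses smooth local losses and has an extra $K^{-2/3}$ term. Without control of the arrivals, the guarantee of [6] contains a heterogeneity term that does not vanish.

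For synchronous FL with a minimum separation between participations, [7] obtains a rate involving a mixing time, again for smooth local losses. Cyclic orders also converge for smooth local losses [8], and [9] treats cyclic asynchronous schedules. Storing gradients at the server, as in [10], changes the update rule. To our knowledge, it was not known when devices can be selected without bias if there are no queues.

The question is related to finitely dependent coloring. A $d$-dependent point process on the integers whose points are more than $d$ apart has density at most $d^d/(d+1)^{d+1}$. This is Shearer's threshold [11] for the $d$-th power of the path [12]. Holroyd and Liggett [13] use such thresholds to bound the number of colors, and our impossibility argument starts from the same single-color recursion. Their 1-dependent 4-coloring gives an unbiased schedule for $d=1$ and $G=4$, and products of it give $G=4^d$. We need a weaker property than finite dependence, and we show that for this property Shearer's threshold is attained for every $d$.

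Let
$$G_d=\frac{(d+1)^{d+1}}{d^d},\qquad\text{so that } ed<G_d<e(d+1).$$
For the update rule and the assumptions of [1], our contributions are as follows.

- We prove that an unbiased schedule of constant staleness $d$ exists if and only if $G\ge G_d$, and we give an explicit scheduler.
- For $G\ge G_d$ and moderate multiplicative noise, this scheduler attains the rate $\mathcal O(d/K+1/\sqrt{SK})$, with no dependence on $G$. We prove a matching lower bound for all schedules and constant step sizes.
- For $G<G_d$ and heterogeneous data, we prove a worst-case error floor for every schedule, including adaptive ones. The cyclic order has a floor for every $G$, so the rate stated in [1] needs a further hypothesis.
- For small $\varepsilon=\ln(G_d/G)>0$, $d\ge\varepsilon^{-1/2}$ and an initial gap that is not too small, we show that the best possible floor is $\exp(-\Theta(\varepsilon^{-1/2}))$ times the squared heterogeneity.

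Section II describes the model, and Section III solves the scheduling problem. Section IV gives the convergence rates. Section V determines the necessary intentional delay, and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

A server and $N$ devices minimize $f=\frac1N\sum_n f_n$. In round $k\ge0$, a set $\mathcal S_k$ of $S$ devices transmits, and the server computes
$$\mathbf w_{k+1}=\mathbf w_k-\eta\,\mathbf g_k,\qquad \mathbf g_k=\frac1S\sum_{n\in\mathcal S_k}\nabla f_n(\mathbf w_{k-d};\mathcal B_{n,k}).\tag{1}$$
Here $\eta>0$ is the step size, $d\ge1$ is the staleness, and $\mathbf w_k=\mathbf w_0$ for $k<0$. Each mini-batch $\mathcal B_{n,k}$ consists of $B$ fresh independent samples. A device holds one task at a time, so
$$\mathcal S_j\cap\mathcal S_k=\emptyset\qquad\text{for }0<|j-k|\le d.\tag{2}$$

A *schedule* is any rule that produces sets satisfying (2). The set $\mathcal S_k$ must be known when $\mathbf w_{k-d}$ is broadcast. It may depend on a random seed and on all updates received before round $k-d$.

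We write $G=N/S\ge d+1$, which need not be an integer, and
$$p=\frac1G,\qquad b=\frac1{d+1},\qquad\text{so that }\ \frac1{G_d}=b(1-b)^d.$$
In each round $(d+1)S$ devices hold a task. The mean intentional delay, measured in idle device-rounds per upload, is therefore $\bar\alpha=G-d-1$.

Both algorithms of [1] are cyclic schedules. The basic one has $d=G-1$. If local training takes $\tau^{\rm comp}\le r(G-1)(S+1)$ slots and one transmission takes $r$ slots, IDFL has $d=d^*=\lceil \tau^{\rm comp}/(r(S+1))\rceil$.

## III. Unbiased Scheduling Over TDMA Channel

The model $\mathbf w_{k-d}$ depends on $\mathcal S_0,\dots,\mathcal S_{k-d-1}$. We therefore call a schedule *unbiased* if it ignores the updates and
$$\mathbb P(n\in\mathcal S_k\mid \mathcal S_0,\dots,\mathcal S_{k-d-1})=p\qquad\text{for all }n,k.$$
Choosing uniformly among the idle devices does not achieve this. For $d=S=1$, it gives $\mathcal S_k=\mathcal S_{k-2}$ with probability $1/(N-1)$ rather than $1/N$.

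Our scheduler maintains a forecast $q_{k,j}(n)$ of the probability that device $n$ transmits in round $k+j$. When a device is selected, its forecasts are set to zero and the others are rescaled to preserve their means. Such rescaling is familiar from semi-random graph coloring [14]. The difficulty here is to keep every forecast summing to exactly $S$ while no entry grows by more than the factor $1/(1-b)$.

We use dependent rounding [15]. Given $x\in[0,1]^N$ with an integer sum, it samples a set of exactly that size. The set contains each $n$ with probability $x_n$, and each pair $n\neq n'$ with probability at most $x_nx_{n'}$. We write $\nu(C)=\sum_{n\in C}\nu(n)$.

> **Algorithm 1: Unbiased scheduler for $G\ge G_d$**
>
> Set $q_{0,j}\equiv p$ for $0\le j\le d$. For $k=0,1,\dots$:
>
> 1. Draw a pool $\mathcal A_k$ of $(d+1)S$ devices by dependent rounding of $q_{k,0}/b$.
> 2. Draw $\mathcal S_k$ uniformly among the $S$-subsets of $\mathcal A_k$.
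> 3. For $j=1,\dots,d$, with $\nu=q_{k,j}$, set
> $$\theta=\frac{bS-\nu(\mathcal S_k)}{S-\nu(\mathcal A_k)},\qquad \kappa(n)=\begin{cases}1,&n\in\mathcal S_k,\\0,&n\in\mathcal A_k\setminus\mathcal S_k,\\ \theta,&n\notin\mathcal A_k,\end{cases}\qquad q_{k+1,j-1}(n)=\nu(n)\frac{1-\kappa(n)}{1-b}.$$
> 4. Set $q_{k+1,d}\equiv p$.

The algorithm never looks at the data, so the server can run it $d$ rounds ahead. Let $\mathcal G_k$ be the $\sigma$-field generated by its steps before $k$ and by the mini-batches uploaded before round $k$.

**Lemma 1.** *If $G\ge G_d$, Algorithm 1 is well defined and satisfies (2) almost surely. For $0\le j\le d$,*
$$0\le q_{k,j}(n)\le b(1-b)^j,\qquad \sum_nq_{k,j}(n)=S,\qquad \mathbb P(n\in\mathcal S_{k+j}\mid\mathcal G_k)=q_{k,j}(n).$$

*Proof.* The first two properties hold for the constant vector $p$, because $p\le b(1-b)^d$. Assume them at step $k$. Then line 1 is valid. Since $b|\mathcal A_k|=S$,
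$$\theta=\frac{\sum_{n\in\mathcal S_k}(b-\nu(n))}{\sum_{n\in\mathcal A_k}(b-\nu(n))},$$
and every summand is positive. Hence $\theta\in[0,1]$, which gives $0\le q_{k+1,j-1}\le b(1-b)^{j-1}$. Also $\sum_n\nu(n)\kappa(n)=bS$, so $q_{k+1,j-1}$ sums to $S$.

Each member of the pool is selected with probability $b$. Thus $\mathbb P(n\in\mathcal S_k\mid\mathcal G_k)=q_{k,0}(n)$, and $\mathbb E[\kappa(n)\mid\mathcal G_k,\mathcal A_k]=b$ for every $n$. It follows that $\mathbb E[q_{k+1,j-1}\mid\mathcal G_k]=q_{k,j}$, and iterating gives the third property. Finally, $q_{k+1,j-1}$ vanishes on $\mathcal S_k$ for $1\le j\le d$, which gives (2). ∎

Below the threshold, every schedule is predictable. For $G<G_d$, define
$$\varepsilon=\ln\frac{G_d}{G}\in(0,1),\qquad m=\Big\lceil\sqrt{6/\varepsilon}\Big\rceil,\qquad \ell=m(d+1),\qquad \delta=\frac{4^{-m}}{2m^2}.\tag{3}$$

**Lemma 2.** *Let $G<G_d$, and let $\mathcal S_{k_0},\dots,\mathcal S_{k_1-1}$ be any random $S$-sets satisfying (2). Put*
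$$\pi_k(n)=\mathbb P(n\in\mathcal S_k\mid\mathcal S_{k_0},\dots,\mathcal S_{k-d-1}),\qquad \delta_k=\frac1S\sum_n\mathbb E\,(p-\pi_k(n))^+.$$
*Then $\sum_{k=k_0}^{k_1-1}\delta_k\ge(k_1-k_0-\ell)\,\delta$.*

*Proof.* See Appendix A. ∎

An unbiased schedule has $\delta_k=0$ for all $k$, so the two lemmas give the following.

**Theorem 1.** *An unbiased schedule of staleness $d$ exists if and only if $G\ge G_d$.*

## IV. Convergence Analysis

We use the assumptions of [1], with the initial gap made explicit. The local losses are differentiable.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $f(\mathbf w_0)-\inf f\le\Delta$.

**Assumption 2.** Sample gradients are unbiased, and $\mathbb E\|\nabla f_n(\mathbf w;\zeta)\|^2\le\sigma^2+M\|\nabla f_n(\mathbf w)\|^2$ with $M\ge1$.

**Assumption 3.** $\|\nabla f_n(\mathbf w)-\nabla f(\mathbf w)\|\le\Gamma$ for all $n$ and $\mathbf w$.

The *error* of a run is $\frac1K\sum_{k<K}\mathbb E\|\nabla f(\mathbf w_k)\|^2$. Let $\mathcal E_K$ be the infimum, over schedules and step sizes, of the worst-case error of (1) over all instances satisfying Assumptions 1–3. The schedule and the step size may depend on $K$ and on all the parameters.

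Unbiasedness leaves the sampling errors of nearby rounds correlated, which could multiply their effective variance by $d$. The next lemma rules this out for Algorithm 1.

**Lemma 3.** *Run Algorithm 1 with $G\ge G_d$. Let $\mathbf h_{j,n}$ be $\mathcal G_k$-measurable vectors of norm at most $\Gamma$, and put*
$$\mathbf Y_0=\frac1S\sum_n\big(1_{\{n\in\mathcal S_k\}}-q_{k,0}(n)\big)\mathbf h_{0,n},\qquad \mathbf Y=\frac1S\sum_{j=1}^d\sum_n\big(q_{k+1,j-1}(n)-q_{k,j}(n)\big)\mathbf h_{j,n}.$$
*Both have mean zero given $\mathcal G_k$. Moreover, $\mathbb E\|\mathbf Y_0\|^2\le2\Gamma^2/S$ and $\mathbb E\|\mathbf Y\|^2\le4\Gamma^2/S$.*

*Proof.* See Appendix B. ∎

Define
$$V_0=\frac{\Gamma^2+\sigma^2/B}{S},\qquad \mu=\frac{M-1}{SB},\qquad V=V_0+\mu\Gamma^2.$$

**Theorem 2.** *Let $G\ge G_d$ and let Assumptions 1–3 hold. With Algorithm 1 and*
$$\eta=\min\Big\{\frac1{2L(d+1+\mu)},\ \sqrt{\frac{5\Delta}{32LVK}}\Big\},$$
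*the error of (1) is at most*
$$\frac{10(d+1+\mu)L\Delta}{K}+26\sqrt{\frac{L\Delta V}{K}}.$$

*Proof.* See Appendix C. ∎

Our lower bounds use the fact that even a scalar model can record the history of the schedule. Fix $\eta$, $K$ and $w_0\ne0$, and let $f(w)=Lw^2/2$ with no sampling noise.

A *node* $u$ of level $t\le K$ consists of the number $t$ and a list of $S$-sets $(\mathcal S_{d+1},\dots,\mathcal S_{t-1})$. There is one node at each level $t\le d+1$. Let $u_j$ denote the ancestor of $u$ at level $j$, taken to be the root if $j\le0$.

Give each node a *label* $\xi(u)\in[-\Gamma,\Gamma]^N$ with zero sum, and give the root the label zero. The *position* $x(u)$ is the value $w_t$ produced by
$$w_{k+1}=w_k-\eta\Big(Lw_{k-d}+\frac1S\sum_{n\in\mathcal S_k}\xi_n(u_{k-d})\Big).\tag{4}$$
The sum vanishes for $k\le d$, so $\mathcal S_0,\dots,\mathcal S_d$ are not needed.

**Lemma 4.** *All positions are distinct provided that the labels of each positive level avoid finitely many hyperplanes, which are determined by the labels of the lower levels. In that case there are $C^\infty$ local losses with mean $f$ that satisfy Assumption 3 and $f_n'(x(u))=Lx(u)+\xi_n(u)$ for all $n$ and $u$.*

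*Proof.* See Appendix D. ∎

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $G\ge d+1$ and $K\ge1$,*
$$\mathcal E_K\ge c\,\min\Big\{L\Delta,\ \frac{dL\Delta}{K}+\sqrt{\frac{L\Delta V_0}{K}}\Big\}.\tag{5}$$

*Proof.* See Appendix E. ∎

If $M=\mathcal O(B)$, then $\mu=\mathcal O(1/S)$ and $V=\mathcal O(V_0)$. Letting $\eta\to0$ also shows that $\mathcal E_K\le2L\Delta$. Hence (5) is the exact order of $\mathcal E_K$ whenever $G\ge G_d$ and $M=\mathcal O(B)$, including at the threshold itself.

## V. Minimum Intentional Delay

**Theorem 4.** *Let $G<G_d$ and $K\ge8(\ell+d+1)$, with $\ell$ and $\delta$ as in (3). For every schedule and every $\eta>0$, there is an instance satisfying Assumptions 1–3 on which the error of (1) is at least*
$$\min\{L\Delta/2,\ \delta^2\Gamma^2/1600\}.$$
*The instance is scalar, has no sampling noise, and has a quadratic global loss. For a deterministic schedule, the same holds with $\delta=1/2$ and $\ell=0$ for every $G\ge d+1$.*

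*Proof.* See Appendix F. ∎

Theorems 2 and 4 give our main conclusion.

**Corollary 1.** *Let $L,\Delta,\Gamma>0$. For the update rule (1) under Assumptions 1–3, $\mathcal E_K\to0$ if and only if $G\ge G_d$. Equivalently, the mean intentional delay must satisfy*
$$\bar\alpha\ge(d+1)\big[(1+1/d)^d-1\big].$$

Intentional delay is thus necessary for a convergence guarantee in this model. For large $d$, devices must idle about $e-1$ times as long as they work. The MNIST parameters of [1], $N=100$ and $\tau^{\rm comp}/r=50$, fall on both sides of the threshold:

| $S$ | $d^*$ | $G$ | $G_{d^*}$ | $\mathcal E_K\to0$ |
|---|---|---|---|---|
| 1 | 25 | 100 | 69.3 | yes |
| 5 | 9 | 20 | 25.8 | no |
| 10 | 5 | 10 | 14.9 | no |

By the last part of Theorem 4, the rate in [1, Theorem 1] cannot hold with a constant that depends only on the system parameters and those of Assumptions 1–3. The derivation there cancels a term $\eta\Gamma^2/2$ by substituting an upper bound into a term whose coefficient is negative.

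Our hard instances depend on $K$ and $\eta$, and their local curvature is not uniformly bounded. They do not contradict convergence results that assume such a bound.

The floor in Theorem 4 decays very quickly as $G$ approaches $G_d$. The next result shows that this behavior is real.

**Theorem 5.** *If $0<\varepsilon\le10^{-5}$ and $d\ge\varepsilon^{-1/2}$, then $\limsup_{K\to\infty}\mathcal E_K\le\Gamma^2\exp\big(-1/(138\sqrt\varepsilon)\big)$.*

*Proof.* See Appendix G. ∎

In this range, if $L\Delta\ge\Gamma^2$, both the lower and the upper limit of $\mathcal E_K$ are therefore $\Gamma^2\exp(-\Theta(\varepsilon^{-1/2}))$.

## VI. Conclusion

For the update rule and the assumptions of [1], with heterogeneous data, some choice of intentional delays guarantees convergence exactly when $N/S\ge(d+1)^{d+1}/d^d$. In that case a randomized scheduler removes the number of groups from the rate without increasing the staleness or the round length. The lower bounds do not cover variable staleness, variable step sizes, idle rounds, or gradient memory at the server. We have not determined the constant in the exponent of the floor, or its order when $d<\varepsilon^{-1/2}$.

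## Appendix A: Proof of Lemma 2

*A test sequence.* Put $\varphi=\pi/\ell$ and $\omega=(d+1)\varphi=\pi/m\le\pi/2$. Let
$$\rho=\frac{\sin d\varphi}{\sin\omega}\in\Big[\frac d{d+1},1\Big],\qquad p'=\rho^d\,\frac{\sin\varphi}{\sin\omega}.$$
For $z=\rho e^{\mathrm i\varphi}$ we have $1-z=e^{-\mathrm id\varphi}\sin\varphi/\sin\omega$, so $z^d(1-z)=p'$. Hence $y_t=\rho^t\sin t\varphi$ satisfies
$$y_{t+1}-y_t+p'y_{t-d}=0\qquad(t\in\mathbb Z).\tag{A.1}$$

We claim that $p'\le p$. By the product formula for the sine, $u(x)=\ln(x/\sin x)$ is a power series in $x^2$ with nonnegative coefficients and no constant term. So $U(x)=xu(x)$ is convex on $(0,\pi)$, and $U'(x)/x^2$ is increasing. Since $U'(\pi/2)=1+\ln(\pi/2)<3/2$,
$$\ln(p'G_d)=\frac{U(\omega)-U(\omega-\varphi)}{\varphi}-u(\varphi)\le U'(\omega)\le\frac6{m^2}\le\varepsilon=\ln(pG_d).$$

*A survival recursion.* Fix $s$ with $k_0\le s<k_1-\ell$. Let $E_i(n)$ be the event that $n$ lies in none of $\mathcal S_s,\dots,\mathcal S_{s+i-1}$; it is the sure event for $i\le0$. By (2), a device in $\mathcal S_{s+i}$ is absent from the preceding $d$ sets. Therefore, for $0\le i\le\ell$,
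$$\mathbb P(E_i(n))-\mathbb P(E_{i+1}(n))=\mathbb E\big[\pi_{s+i}(n)1_{E_{i-d}(n)}\big].\tag{A.2}$$
Let $Z_i=\frac1N\sum_n\mathbb P(E_i(n))$. For $x\ge0$ we have $x\ge p'-(p'/p)(p-x)^+$. Inserting this in (A.2) and averaging over $n$ gives
$$Z_{i+1}-Z_i+p'Z_{i-d}\le p'\delta_{s+i}.$$

Multiply by $y_{\ell-i}\ge0$ and sum over $0\le i\le\ell$. Let $\tilde y$ equal $y$ on $[0,\ell]$ and zero elsewhere. The coefficient of $Z_{\ell-t}$ on the left is $\tilde y_{t+1}-\tilde y_t+p'\tilde y_{t-d}$.

For $0\le t<\ell$, this coefficient is nonnegative by (A.1), because $y\le0$ on $[-d,0]$. For all other $t$, it is nonnegative because $\tilde y_t=0$. Keeping only the terms with $\ell\le t\le\ell+d$, where $Z_{\ell-t}=1$, we obtain
$$\sum_{i=0}^\ell y_{\ell-i}\,\delta_{s+i}\ge\sum_{i=0}^dy_{\ell-i}\ge\rho^\ell\sum_{i=0}^d\frac{2i}{\ell}\ge4^{-m}\frac{d(d+1)}{\ell}.$$
The last step uses $(d/(d+1))^{d+1}\ge1/4$.

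Since $\sum_{i=0}^{\ell} y_i\le\ell$, a fixed weighted mean of $\delta_s,\dots,\delta_{s+\ell}$ is at least $4^{-m}d(d+1)/\ell^2\ge\delta$. Summing over $s$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

The means vanish by Lemma 1. Condition on $\mathcal G_k$.

A given pair in the pool is selected with probability at most $b^2$. Together with the pair bound of dependent rounding, this shows that the indicators $1_{\{n\in\mathcal S_k\}}$ have nonpositive covariances. Their sum is constant, so each row of their covariance matrix sums to zero. The absolute values of its entries thus sum to twice the trace, which is at most $2S$. This gives the bound on $\mathbf Y_0$.

Now condition also on $\mathcal A_k$, and put $I_n=1_{\{n\in\mathcal S_k\}}-b$. For $\nu=q_{k,j}$,
$$q_{k+1,j-1}-\nu=-\frac{\nu\,(\kappa-b)}{1-b},\qquad (\theta-b)\big(S-\nu(\mathcal A_k)\big)=-\sum_{n\in\mathcal A_k}I_n\nu(n).$$
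Let $\bar{\mathbf h}_j$ be the $q_{k,j}$-weighted mean of $\mathbf h_{j,n}$ outside the pool. The two identities give
$$\mathbf Y=-\frac1S\sum_{n\in\mathcal A_k}I_n\mathbf c_n,\qquad \mathbf c_n=\sum_{j=1}^d\frac{q_{k,j}(n)}{1-b}(\mathbf h_{j,n}-\bar{\mathbf h}_j).$$
By Lemma 1, $\|\mathbf c_n\|\le2\Gamma\sum_{j\ge1}b(1-b)^{j-1}=2\Gamma$. So $-\mathbf Y$ is the centered mean of $S$ samples drawn without replacement from vectors of norm at most $2\Gamma$. Its second moment is at most $4\Gamma^2/S$. ∎

## Appendix C: Proof of Theorem 2

We use a virtual iterate, as in [16], but define it as a forecast:
$$\mathbf v_k=\mathbb E[\mathbf w_{k+d}\mid\mathcal G_k]=\mathbf w_k-\eta\sum_{j=0}^{d-1}\mathbb E[\mathbf g_{k+j}\mid\mathcal G_k].$$
Let $a_k=\mathbb E\|\nabla f(\mathbf w_k)\|^2$ and $\mathbf e_{l,n}=\nabla f_n(\mathbf w_{l-d})-\nabla f(\mathbf w_{l-d})$, so that $\sum_n\mathbf e_{l,n}=0$. For $0\le j\le d$, Lemma 1 gives
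$$\mathbb E[\mathbf g_{k+j}\mid\mathcal G_k]=\nabla f(\mathbf w_{k+j-d})+\frac1S\sum_n(q_{k,j}(n)-p)\,\mathbf e_{k+j,n}.\tag{C.1}$$

*Increments.* For $j=d$, (C.1) equals $\nabla f(\mathbf w_k)$. Hence $\mathbf v_{k+1}=\mathbf v_k-\eta(\nabla f(\mathbf w_k)+\mathbf D_k)$, where
$$\mathbf D_k=\sum_{j=0}^d\big(\mathbb E[\mathbf g_{k+j}\mid\mathcal G_{k+1}]-\mathbb E[\mathbf g_{k+j}\mid\mathcal G_k]\big).$$
This martingale difference is $\mathbf Y_0+\mathbf Y$ from Lemma 3, with $\mathbf h_{j,n}=\mathbf e_{k+j,n}$, plus the mini-batch noise of round $k$. That noise is orthogonal to $\mathbf Y_0+\mathbf Y$.

Given $\mathcal G_{\max(k-d,0)}$, each device is in $\mathcal S_k$ with probability $p$. Also $\frac1N\sum_n\|\nabla f_n\|^2\le\|\nabla f\|^2+\Gamma^2$. So the mini-batch noise has second moment at most $\sigma^2/(SB)+\mu(\Gamma^2+a_{k-d})$. As $(2+\sqrt2)^2<12$,
$$\mathbb E\|\mathbf D_k\|^2\le12V+\mu a_{k-d}.\tag{C.2}$$

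*Distance to the true iterate.* By (C.1), $\mathbf w_k-\mathbf v_k=\eta\sum_{j=1}^d\nabla f(\mathbf w_{k-j})+\eta\mathbf H_k$, where
$$\mathbf H_k=\frac1S\sum_{l=k}^{k+d-1}\sum_n(q_{k,l-k}(n)-p)\,\mathbf e_{l,n}.$$
Write $q_{k,l-k}-p$ as the sum of $q_{t+1,l-t-1}-q_{t,l-t}$ over $\max(l-d,0)\le t<k$. For these $t$, the vector $\mathbf e_{l,n}$ is $\mathcal G_t$-measurable. Grouping by $t$ expresses $\mathbf H_k$ as a sum of at most $d$ martingale differences of the form $\mathbf Y$. Thus $\mathbb E\|\mathbf H_k\|^2\le4dV$, and
$$\mathbb E\|\mathbf w_k-\mathbf v_k\|^2\le2\eta^2d\sum_{j=1}^da_{k-j}+8\eta^2dV.\tag{C.3}$$

*Descent.* Smoothness of $f$ gives
$$\mathbb Ef(\mathbf v_{k+1})\le\mathbb Ef(\mathbf v_k)-\frac\eta2a_k+\frac{\eta L^2}2\mathbb E\|\mathbf w_k-\mathbf v_k\|^2+\frac{L\eta^2}2\big(a_k+\mathbb E\|\mathbf D_k\|^2\big).$$
Since $\mathbf v_0=\mathbf w_0-\eta d\nabla f(\mathbf w_0)$ and $\eta dL\le1$, we have $f(\mathbf v_0)\le f(\mathbf w_0)$. Put $A=\sum_{k<K}a_k$. Summing and using (C.2) and (C.3),
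$$A\le\frac{2\Delta}\eta+\big[2\eta^2L^2d^2+\eta L(1+\mu)\big](A+da_0)+(8\eta^2L^2d+12\eta L)VK.$$
The condition $\eta L(d+1+\mu)\le1/2$ makes the square bracket at most $1/2$. It also gives $8\eta^2L^2d\le4\eta L$ and $da_0\le2dL\Delta\le\Delta/\eta$. Hence $A\le5\Delta/\eta+32\eta LVK$, and the stated $\eta$ yields the theorem. ∎

## Appendix D: Proof of Lemma 4

Each position is an affine function of the labels. For $t\le d+1$, the positions are the distinct constants $(1-t\eta L)w_0$. For a node $u$ of level $t>d+1$, the highest labels in $x(u)$ have level $t-d-1$. They enter only through
$$-\frac\eta S\sum_{n\in\mathcal S_{t-1}}\xi_n(u_{t-d-1}).\tag{D.1}$$
Since $0<S<N$, this functional is nonzero on zero-sum labels, and it determines both $u_{t-d-1}$ and $\mathcal S_{t-1}$.

We claim that $x(u)-x(u')$ is not identically zero when $u\ne u'$. The preceding facts prove this if the levels differ, or if the levels agree and the functionals (D.1) differ. Otherwise, the last step of (4) is the same for both nodes. Then $x(u)-x(u')$ equals the difference for their parents, which are distinct, and induction applies.

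Each difference is therefore either a nonzero constant or has a highest level on which it depends. In the second case it is nonzero once the labels of that level avoid one hyperplane.

Finally, let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ bump with $\chi(0)=1$, so narrow that its translates to the positions have disjoint supports. Define
$$f_n(w)=f(w)+\sum_u\xi_n(u)\int_0^w\chi(s-x(u))\,ds.$$
These losses have the required properties. ∎

## Appendix E: Proof of Theorem 3

Fix a schedule and a step size.

*Initial rounds.* Take identical noiseless losses $Lw^2/2$ with gap $\Delta$, and let $J=\min(K,d+2)$. Then $w_k=(1-k\eta L)w_0$ for $k<J$. Minimizing over $x$ shows that $\sum_{k<J}(1-kx)^2\ge J/4$, so the error is at least $L\Delta J/(2K)$. This gives the delay term, and it proves the theorem when $K\le4(d+2)$. Assume now that $K>4(d+2)$.

*Small steps.* Take identical noiseless losses $\lambda w^2/2$ with gap $\Delta$, where $\lambda=\min\{L,1/(2\eta K)\}$. By induction, $1-k\eta\lambda\le w_k/w_0\le1$ for $k\le K$. The error is therefore at least
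$$\lambda\Delta/2=\min\{L\Delta/2,\ \Delta/(4\eta K)\}.\tag{E.1}$$
We may thus assume that $\eta LK>1/2$.

*Large steps.* Take $f(w)=Lw^2/2$ with gap $\Delta$, and consider two instances.

In the first, the devices are identical and each sample adds a fair $\pm\sigma$ to the gradient. In the second, used when $\Gamma>0$, each non-root node independently receives the label $\xi_n=\frac\Gamma2(U_n-\bar U)$. Here the $U_n$ are independent and uniform on $[-1,1]$, and $\bar U$ is their mean. Lemma 4 applies almost surely.

In both cases, $\omega_k=g_k-Lw_{k-d}$ is a martingale difference sequence. In the second case this holds because, for $k>d$, the set $\mathcal S_k$ and the node $u_{k-d}$ depend only on the seed and on labels of level below $k-d$. For $k>d$ the variances are $\sigma^2/(SB)$ and $\frac{\Gamma^2}{12}(\frac1S-\frac1N)\ge\Gamma^2/(24S)$, respectively. Choose the case in which the variance is larger, so that it is at least $V_0/48$.

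By linearity, $w_k$ equals a deterministic number minus $\eta\sum_{j<k}z_{k-1-j}\omega_j$. Here $z_0=1$, $z_t=0$ for $t<0$, and $z_{t+1}=z_t-\eta Lz_{t-d}$ for $t\ge0$. In particular, $z_t\ge1/2$ for $0\le t\le1/(2\eta L)$.

For $k\ge K/2$, at least $\min\{K/4,1/(2\eta L)\}\ge1/(8\eta L)$ indices $j>d$ have $z_{k-1-j}\ge1/2$. By orthogonality, the mean error is at least an absolute constant times $\eta LV_0$, and so is the error of some fixed instance. The geometric mean of this bound and $\Delta/(4\eta K)$ gives the remaining term. ∎

## Appendix F: Proof of Theorem 4

If $\eta LK\le1/2$, use (E.1). Otherwise assume $\Gamma>0$, and choose $w_0\neq0$ with $Lw_0^2/2\le\Delta$ and $3L|w_0|\le\delta\Gamma/40$.

We choose the labels level by level, running the schedule on the process (4). Use the notation of Lemma 2 with $k_0=d+1$. For $k>d$, the law of $(\mathcal S_0,\dots,\mathcal S_k)$ depends only on labels of level below $k-d$. Hence $\pi_k$, which is a function of the node $u_{k-d}$, is already fixed when level $k-d$ is labelled. This is true even for an adaptive schedule.

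At a node of that level with positive probability, let $P=\{n:\pi_k(n)>p\}$. Choose a zero-sum label within $\delta\Gamma/4$, in every coordinate, of
$$\tfrac34\Gamma\big(1_P-|P|/N\big).$$
All other labels are arbitrary. This freedom lets us avoid the hyperplanes of Lemma 4, so (4) is the run of (1) on a valid instance.

Let $e_k=\mathbb E[g_k-Lw_{k-d}]$, which is zero for $k\le d$. Since $\sum_n\pi_k(n)=S$, we have $\sum_n(\pi_k(n)-p)^+=\sum_n(p-\pi_k(n))^+$. Thus $e_k\ge\frac34\Gamma\delta_k-\frac14\Gamma\delta$ for $k>d$.

For $\lfloor K/2\rfloor\le t<K$ we have $t-d-1-\ell\ge3t/4$ and $t\ge2K/5$. Lemma 2 then gives
$$\sum_{k<t}e_k\ge\Big(\frac9{16}-\frac14\Big)\delta\Gamma t\ge\frac{\delta\Gamma K}8.$$

Let $R^2$ be the error. There are at least $K/2$ such values of $t$, so one of them satisfies $L|\mathbb Ew_t|\le\sqrt2R$. Sum (4) up to this $t$. The Cauchy–Schwarz inequality and $1/\eta\le2LK$ give
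$$\sum_{k<t}e_k=\frac{w_0-\mathbb Ew_t}{\eta}-L\sum_{k<t}\mathbb Ew_{k-d}\le K\big((1+2\sqrt2)R+3L|w_0|\big).$$
Hence $\delta\Gamma/8\le4R+\delta\Gamma/40$, that is, $R\ge\delta\Gamma/40$.

A deterministic schedule has $\delta_k=1-p\ge1/2$ in every round. This replaces Lemma 2, with $\delta=1/2$ and $\ell=0$. ∎

## Appendix G: Proof of Theorem 5

We modify Algorithm 1 so that the forecasts of devices that have waited longer may grow slightly faster.

*A general update.* Let $X$ be a random $S$-set, and let $\nu\ge0$ have sum $S$. Suppose that rates $\beta(n)\in[\underline\beta,1)$ satisfy
$$\mathbb P(n\in X)\le\beta(n),\qquad \tilde\nu(n):=\frac{\nu(n)}{1-\beta(n)}\le\underline\beta.\tag{G.1}$$
Then there is a vector $\nu'$, depending on $X$, that has mean $\nu$ and sum $S$, vanishes on $X$, and satisfies $0\le\nu'\le\tilde\nu$.

To see this, let each outcome $X$ supply $S\,\mathbb P(X)$ units of flow, and let device $n$ demand $\nu(n)$. Give the arc from $X$ to each $n\notin X$ the capacity $\mathbb P(X)\tilde\nu(n)$. By the max-flow min-cut theorem, it suffices that
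$$\nu(C)\le\mathbb E\min\{S,\tilde\nu(C\setminus X)\}\qquad\text{for every set }C\text{ of devices}.$$
If $\tilde\nu(C)\le S$, this follows from the first condition in (G.1). Otherwise $\nu(C)\le(1-\underline\beta)\tilde\nu(C)\le\tilde\nu(C)-\underline\beta S\le\tilde\nu(C\setminus X)$, and also $\nu(C)\le S$.

*The scheduler.* Put $\gamma=\sqrt\varepsilon$ and $x(t)=\min\{\gamma,46\varepsilon bt\}$. Define ages by $t_0(n)=d$, with $t_{k+1}(n)=0$ if $n\in\mathcal S_k$ and $t_{k+1}(n)=t_k(n)+1$ otherwise.

Call $n$ *old* at step $k$ if $46\varepsilon b(t_k(n)+d)>\gamma$. Ages up to $2d$ are not old. So no device is old for $k\le d$, and later the members of the last $d+1$ sets are not old. At least $(d+1)S\ge N/e$ devices are therefore not old.

Start with $q_{0,j}\equiv p$. At step $k$, set $q_{k,d}=pe^{-6\varepsilon}$ on old devices. Give the others the common value that makes the sum $S$. This value lies between $p$ and $p(1+6e\varepsilon)\le pe^{17\varepsilon}$.

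Draw $\mathcal S_k$ by dependent rounding of $q_{k,0}$. For $1\le j\le d$, obtain $q_{k+1,j-1}$ from $q_{k,j}$ by the general update with
$$\beta(n)=b\exp\big(\max\{x(t_k(n)),\ \gamma-(j-1)b\}\big),\qquad \underline\beta=be^{\gamma-(j-1)b}.$$

*Verification of (G.1).* Follow the forecast of one device for one round. Let $t\ge d$ be the age that the device will have in that round if it is not selected earlier. As long as the forecast is nonzero, its rate at index $j$ is $\beta_j=be^{y_j}$, where $y_j=\max\{x(t-j),\gamma-(j-1)b\}\in[0,\gamma]$.

Since $d\ge1/\gamma$,
$$\ln\frac{1-b}{1-\beta_j}=-\ln\Big(1-\frac{e^{y_j}-1}d\Big)\le\frac{y_j+2\varepsilon}d,\qquad \frac1d\sum_{j=1}^d(\gamma-(j-1)b)^+\le\frac{\gamma(\gamma(d+1)+1)}d\le3\varepsilon.$$
As $p=b(1-b)^de^\varepsilon$, it follows that
$$p\prod_{j=1}^d(1-\beta_j)^{-1}\le b\exp\Big(6\varepsilon+\frac1d\sum_{j=1}^dx(t-j)\Big).$$
The average on the right is at most $x(t)$. If the device was not old when the forecast was created, the average equals $x(t)-23\varepsilon$. In both cases, the starting value $q$ of the forecast satisfies
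$$q\prod_{j=1}^d(1-\beta_j)^{-1}\le be^{x(t)}.$$
This also covers the initial forecasts, which undergo fewer updates.

Hence $q_{k,0}(n)\le be^{x(t_k(n))}$, which is the first condition in (G.1). Every factor in the product is at least $1/(1-b)$. So at index $j$ we have $\tilde\nu(n)\le be^\gamma(1-b)^{j-1}\le\underline\beta$, which is the second condition. By induction on $k$, the scheduler is well defined. As in Lemma 1, it satisfies (2) and its forecasts are the true conditional probabilities.

*The bias.* Every new forecast is at least $pe^{-6\varepsilon}\ge b/3$. By (A.2), a device is absent from $i$ given consecutive rounds with probability at most $(1-b/3)^i$. An old device has been absent for more than $(d+1)/(46\gamma)-2d$ rounds, so
$$\mathbb P(n\text{ is old at step }k)\le2e^{-1/(138\gamma)}.$$
The bias $\mathbb E[\mathbf g_{k+d}\mid\mathcal G_k]-\nabla f(\mathbf w_k)$ has norm at most $12\varepsilon\Gamma$ times the fraction of old devices. Its second moment is therefore at most $\psi:=\Gamma^2e^{-1/(138\gamma)}$.

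*The error.* With $\mathbf g_j=0$ for $j<0$, smoothness gives
$$f(\mathbf w_{k+1})\le f(\mathbf w_k)-\eta\langle\nabla f(\mathbf w_{k-d}),\mathbf g_k\rangle+L\eta^2\|\mathbf g_k\|\sum_{j=0}^d\|\mathbf g_{k-j}\|.$$
With $a_k$ as in Appendix C, we have $\mathbb E\langle\nabla f(\mathbf w_{k-d}),\mathbf g_k\rangle\ge(a_{k-d}-\psi)/2$ and $\mathbb E\|\mathbf g_k\|^2\le\sigma^2+2M(\Gamma^2+a_{k-d})$. Summing over $k<K+d$,
$$\frac12\sum_k(a_{k-d}-\psi)\le\frac\Delta\eta+L\eta(d+1)\sum_k\big(\sigma^2+2M(\Gamma^2+a_{k-d})\big).$$
For $\eta=K^{-1/2}$, the error is thus at most $\psi+o(1)$ as $K\to\infty$, uniformly over the instances. ∎
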